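# Matching in Andrews' Type Theory with Undefinedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** $\mathcal Q_0^{\rm u}$ is Farmer's version of Andrews' type theory $\mathcal Q_0$ in which functions may be partial and terms may be undefined. We ask whether one can decide, in this logic, if one λ-term is an instance of another. A λ-term is built from variables, nonlogical constants, and the canonical undefined term $\bot$, using only types generated by the type of individuals. We prove that validity of quasi-equations between λ-terms is decidable at all orders. We then prove that, for $m,k\ge2$, matching with unknowns of order at most $m$, and constants and parameters of order at most $k$, is decidable exactly when $m\le3$ and $k=2$. Fourth-order matching, which is decidable in $\mathcal Q_0$, is undecidable in $\mathcal Q_0^{\rm u}$ even for one fixed pattern and without $\bot$.

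## 1 Introduction

In 1976 Gérard Huet posed the *higher-order matching problem* [10]: given simply typed λ-terms $A$ and $B$, is some substitution instance of $A$ equal to $B$? A theorem prover meets this problem whenever it applies a rewrite rule. In Andrews' type theory $\mathcal Q_0$ [2], equality of such terms is βη-convertibility, by a theorem of Friedman [8]. For this equality, Huet decided matching at order two, Dowek at order three [4], and Padovani at order four [14]. Stirling [20] gives a game-theoretic argument for all orders, but only orders up to four will be needed for comparison here.

Farmer [7] modified $\mathcal Q_0$ so that it treats undefined terms as mathematicians do, and proved the resulting logic $\mathcal Q_0^{\rm u}$ sound and complete. The two logics have the same λ-terms but different valid equations. Rewriting in $\mathcal Q_0^{\rm u}$ is governed by *quasi-equality*: $A\simeq B$ holds if both sides are undefined, or both are defined and equal. For example, $X[fa]\simeq b$ has the solution $X=\lambda x\,b$ in $\mathcal Q_0$. It has no solution in $\mathcal Q_0^{\rm u}$, because $fa$ may be undefined.

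Our aim is to find out what undefinedness does to the decidability of matching. The question does not appear to have been considered. Our results, and their relation to earlier work, are these:

1. *Validity of quasi-equations between λ-terms is decidable at all orders.* These equations belong to the classical partial λ-calculus studied by Moggi [13]. Pino Pérez [15] decided the equational theory of the restriction operator. Riecke [18] decided the equations of the call-by-value model of continuous partial functions, which differ from those of $\mathcal Q_0^{\rm u}$ (Note 3).

2. *Third-order matching is decidable when the constants and parameters have order at most two.*

3. *Fourth-order matching is undecidable* under the same restriction, even for a fixed pattern and without $\bot$. The closest earlier results concern matching modulo β without η at order six [6, 11], and calculi that represent primitive recursion [5].

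4. *Second-order matching is undecidable* when $\bot$ and third-order constants and parameters are allowed.

Section 2 defines matching problems, and section 3 proves two general lemmas. Validity is decided in section 4. Sections 5 and 6 treat the decidable and the undecidable matching problems, respectively. Section 7 summarizes the results and lists the cases that remain open.

## 2 Syntax and Semantics of Matching

We use the notation of [7]. The type of individuals is $\imath$, and $\alpha\beta$ is the type of functions from $\beta$ to $\alpha$. A *simple type* is a type built from $\imath$ alone. It has the form $\imath\beta_n\cdots\beta_1$ and takes arguments of types $\beta_1,\dots,\beta_n$. Its *order* is given by
$$\operatorname{ord}(\imath)=1,\qquad \operatorname{ord}(\alpha\beta)=\max(\operatorname{ord}(\alpha),\operatorname{ord}(\beta)+1).$$

A *symbol* is a variable or nonlogical constant of simple type. There are denumerably many of each kind at each type. A *λ-term*, or *term*, is built by application and abstraction from symbols and $\bot=\bot_\imath$, which we treat as atomic. A term is *pure* if it does not contain $\bot$. Terms are identified up to renaming of bound variables, and substitution $B[A/x]$ avoids capture.

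A *structure* is a general model for $\mathcal Q_0^{\rm u}$ together with an assignment. We need only the following facts about the value $[\![A]\!]$ of a term in a structure.

- The domains $\mathcal D_\alpha$ are nonempty. For simple types, $\mathcal D_{\alpha\beta}$ is a set of partial (possibly total) functions from $\mathcal D_\beta$ to $\mathcal D_\alpha$.
- Symbols are defined, and $\bot$ is undefined.
- $\lambda xB$ is defined and denotes the partial function determined by $B$.
- $AB$ is defined iff $A$ and $B$ are defined and $[\![A]\!]$ is defined at $[\![B]\!]$. Its value is then $[\![A]\!]([\![B]\!])$.

A structure is *standard* if its function domains contain all the functions permitted in a frame. Any nonempty set of individuals and any values for the symbols determine a standard structure. We write $\models A\simeq B$ if $A\simeq B$ holds in every structure. By [7], this is the same as provability in $\mathcal Q_0^{\rm u}$.

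A *matching problem* consists of finitely many equations $A\simeq B$ between terms of type $\imath$ and a finite set of variables, the *unknowns*. No unknown may be free in a right side. The other free variables are *parameters*, and the left sides are *patterns*. A *solution* is a substitution $\theta$ of closed terms for the unknowns such that $\models A\theta\simeq B$ for every equation. Thus a solution may use constants but not parameters. Abstracting the parameters on both sides gives the usual form of a matching problem, with closed right sides.

A problem is of *class* $(m,k)$ if its unknowns have order at most $m$ and its constants and parameters have order at most $k$. No bound is placed on the orders of bound variables, or of new constants used in solutions.

**Note 1 (Matching in $\mathcal Q_0$).** In $\mathcal Q_0$, $\simeq$ is equality and $\bot$ behaves as one more constant. So in $\mathcal Q_0$ the problems of class $(m,k)$ are decidable for $m\le4$ and all $k$ [14]. ∎

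The *restriction* $A\upharpoonright B$ stands for $[\lambda zA]B$, where $z$ is new. It is quasi-equal to $A$ when $B$ is defined, and is undefined otherwise. Application binds more tightly than restriction. For a finite set $S$, $A\upharpoonright S$ is the result of restricting $A$ by each member of $S$. The following laws are valid:
$$[\lambda xB]A\simeq B[A/x]\upharpoonright A,\tag{1}$$
$$[A\upharpoonright G]B\simeq AB\upharpoonright G,\tag{2}$$
$$A\simeq[\lambda y\,Ay]\upharpoonright A\qquad(y\text{ not free in }A).\tag{3}$$

**Note 2 (Restriction).** In $\mathcal Q_0$, $A\upharpoonright B$ equals $A$. In $\mathcal Q_0^{\rm u}$, a discarded argument still imposes a condition. Both undecidability proofs exploit this. ∎

## 3 Some Metatheorems

We define three kinds of *forms* simultaneously.

1. A *neutral* is $\bot$ or a term $xV_1\cdots V_j$, where $j\ge0$, the *head* $x$ is a symbol, and the $V_i$ are values.
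2. A *value* is a neutral of type $\imath$, or an abstraction $\lambda xT$ where $T$ is a block.
3. A *block* is a term $V\upharpoonright S$, where $V$ is a value, $S$ is a finite set of neutrals, and $V\in S$ if $V$ is neutral.

Forms are regarded as trees generated by this grammar. A block $V\upharpoonright S$ is defined iff all members of $S$ are defined.

**Lemma 1 (Normal Form Lemma).** *From a term $A$ one can compute a block $T$, with no new constants or free variables, such that $\models A\simeq T$.*

*Proof.* Call a term *reduced* if it is generated by
$$R::=\bot\mid xR_1\cdots R_j\mid\lambda xR\mid R\upharpoonright R'.$$
Let $P$ and $Q$ be reduced, with $Q$ of type $\beta$. We show by induction on $\beta$ that $P[Q/x]$ and $PQ$, when well typed, can be converted to reduced terms.

For $P[Q/x]$, use a subsidiary induction on $P$. The only nontrivial case is $P=xP_1\cdots P_j$. Convert the terms $P_i[Q/x]$ and apply $Q$ to them in turn. These applications can be converted because the types of the $P_i$ are smaller than $\beta$. For $PQ$, again use induction on $P$, with (1) for an abstraction and (2) for a restriction. It follows that every term can be converted to a reduced term.

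For a neutral $N$, define a value $N^\eta$ by induction on its type. Put $N^\eta=N$ at type $\imath$, and otherwise
$$N^\eta=\lambda y\,[(Ny^\eta)^\eta\upharpoonright\{Ny^\eta\}].$$
By (3), $\models N\simeq N^\eta\upharpoonright\{N\}$.

Now convert a reduced term to a block from the inside out. The term $x[V_1\upharpoonright S_1]\cdots[V_j\upharpoonright S_j]$ becomes $N^\eta\upharpoonright(\{N\}\cup S_1\cup\dots\cup S_j)$, where $N=xV_1\cdots V_j$. The term $[V\upharpoonright S]\upharpoonright[V'\upharpoonright S']$ becomes $V\upharpoonright(S\cup S')$. The cases of $\bot$ and abstraction are immediate. □

The second lemma adapts logical relations [16] to partial functions. Fix structures $\mathfrak A_i$, $i\in I\neq\emptyset$, over one standard frame. A *family* of type $\alpha$ is a partial function from $I$ to $\mathcal D_\alpha$. Families are applied to each other pointwise, and every term determines a family.

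Fix also a set $R_\imath$ of total families of type $\imath$, and a nonempty collection $\mathcal N$ of proper subsets of $I$ that is closed under taking subsets. By induction on types, define:

- A family of type $\alpha$ is *good* if it belongs to $R_\alpha$ or its domain belongs to $\mathcal N$.
- $R_{\alpha\beta}$ is the set of total families $f$ such that $fd$ is good for all $d\in R_\beta$.

A good family applied to a good family is good. A total family $f$ taking $n$ arguments belongs to $R$ if, for all $d_1,\dots,d_n$ in $R$, the families $fd_1\cdots d_j$ with $j<n$ are total and $fd_1\cdots d_n$ is good.

**Lemma 2 (Logical Relations Lemma).** *If the constants and free variables of $C$ determine families in $R$, then $C$ determines a good family.*

*Proof.* Use induction on $C$, for all choices of the assignments. Symbols are covered by the hypothesis, $\bot$ has empty domain, and application preserves goodness. The family of $\lambda xB$ is total. Applied to $d\in R$, it yields the family of $B$ with $x$ assigned $d(i)$ in $\mathfrak A_i$, and this is good by induction. □

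## 4 Decidability of Validity

We first give syntactic conditions that produce a model. We then show that a finite certificate determines whether they can be met.

A *Hintikka triple* consists of two sets $H^+,H^-$ of neutrals and a relation $\#$ between values of the same type, satisfying:

- **H1.** $\bot\notin H^+$, and no symbol is in $H^-$. The neutral arguments of a member of $H^+$ are in $H^+$.
- **H2.** If $xV_1\cdots V_k\in H^+$ and $xW_1\cdots W_j\in H^-$ with $j\le k$, then $W_i\in H^-$ or $V_i\mathbin\#W_i$ for some $i\le j$.
- **H3.** Neutrals related by $\#$ are in $H^+$. If $xV_1\cdots V_k\mathbin\#xW_1\cdots W_k$, then $V_i\mathbin\#W_i$ for some $i$.
- **H4.** If $\lambda xT\mathbin\#\lambda x'T'$, there is a variable $y$ with the following property. Write $T[y/x]=V\upharpoonright S$ and $T'[y/x']=V'\upharpoonright S'$. Either one of $S,S'$ is contained in $H^+$ and the other meets $H^-$, or both are contained in $H^+$ and $V\mathbin\#V'$.

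**Lemma 3 (Model Existence Lemma).** *For every Hintikka triple there is a standard structure in which any two abstractions related by $\#$ denote different functions.*

*Proof.* Let $\mathcal D_\imath$ be the power set of the set of neutrals of type $\imath$. By induction on types we define the denotation $[\![x]\!]$ of each symbol, and a relation $V\rhd d$ between values and elements.

Let $x$ take $n$ arguments. For $1\le j\le n$, declare $[\![x]\!]d_1\cdots d_j$ defined iff some $xV_1\cdots V_k\in H^+$ with $k\ge j$ has $V_i\rhd d_i$ for all $i\le j$. This condition passes to initial segments, so it is the pattern of definedness of a curried partial function. When $[\![x]\!]d_1\cdots d_n$ is defined, and also when $n=0$, let it be
$$\{xV_1\cdots V_n: V_i\rhd d_i\text{ for all }i\}.$$

At type $\imath$, let $V\rhd d$ iff $V\in d$ and no members of $d$ are related by $\#$. At a function type, let $\lambda xT\rhd f$ iff the following hold for every variable $y$ of the type of $x$, where $T[y/x]=V\upharpoonright S$:

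- If $S\subseteq H^+$, then $f([\![y]\!])$ is defined and $V\rhd f([\![y]\!])$.
- If $S$ meets $H^-$, then $f([\![y]\!])$ is undefined.

Induction on types, using H4, gives
$$V\rhd d\ \text{ and }\ W\rhd d\quad\text{imply that }V\mathbin\#W\text{ fails}.\tag{4}$$

We now prove three statements together, by induction on the size of forms.

(a) *If $N\in H^+$, then $N$ is defined, and $N\rhd[\![N]\!]$ if $N$ has type $\imath$.* By H1 and induction, $N=xV_1\cdots V_k$, where each $V_i$ is defined and $V_i\rhd[\![V_i]\!]$. So $N$ is defined. At type $\imath$ we have $N\in[\![N]\!]$, and no members of $[\![N]\!]$ are related by $\#$, by H3 and (4).

(b) *If $N\in H^-$, then $N$ is undefined.* Otherwise $N=xW_1\cdots W_j$ with $j\ge1$, all $W_i$ are defined, and some $xV_1\cdots V_k\in H^+$ with $k\ge j$ has $V_i\rhd[\![W_i]\!]$ for $i\le j$. By induction no $W_i$ is in $H^-$, so H2 gives $V_i\mathbin\#W_i$ for some $i$. This $W_i$ is an abstraction or, by H3, a member of $H^+$. By induction $W_i\rhd[\![W_i]\!]$, contradicting (4).

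(c) *Every abstraction satisfies $\lambda xT\rhd[\![\lambda xT]\!]$.* For a variable $y$ we have $[\lambda xT]y\simeq T[y/x]$. The constituents of the block $T[y/x]$ are smaller than $\lambda xT$, so both required conditions follow by induction.

The lemma follows from (c) and (4). □

The Hintikka triple needed for a given equation may be infinite, since H4 introduces variables that create new instances of H2. We therefore record only which variables two forms share.

Fix two values $L_1,L_2$ that are abstractions of the same type. Rename so that their binders bind distinct variables, none of which occurs free in either of them.

An *expansion* of a form $X$ is a finite tree whose root is labelled by $X$ and a sign, positive or negative. Its immediate subtrees are:

- one expansion of each argument, if $X$ is neutral;
- one expansion of each member of $\{V\}\cup S$, if $X=V\upharpoonright S$;
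- a nonempty set of distinct expansions of $T$, if $X=\lambda xT$.

By induction, each form has finitely many expansions, and they can be listed.

Consider one expansion of each $L_i$, with root $\rho_i$. The *scope* of a node is the set of variables bound at its proper ancestors. The $i$th child of a neutral node $\nu$ is written $\nu_i$. A *link* is a triple $(\nu,\nu',E)$, where $\nu,\nu'$ are nodes and $E$ is a type-preserving relation between their scopes. A link between neutral nodes has *equal heads* if the heads are the same constant or free variable of $L_1,L_2$, or form a pair in $E$.

A *certificate* consists of two such expansions and sets of links $\mathcal C^{\ne}\subseteq\mathcal C$ satisfying:

- **C1.** Nodes labelled $\bot$ are negative. Nodes labelled by symbols or abstractions are positive. The children of a positive neutral node are positive. A block node is positive iff all its children are.
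- **C2.** $\mathcal C$ contains every $(\nu,\nu,\mathrm{id})$. If it contains $(\nu,\nu',E)$, it contains $(\nu',\nu,E^{-1})$, and also $(\mu,\nu',E)$ for each child $\mu$ of $\nu$.
- **C3.** Suppose $(\nu,\nu',E)\in\mathcal C$ has equal heads, $\nu$ is positive with $k$ arguments, and $\nu'$ is negative with $j\le k$ arguments. Then for some $i\le j$, either $\nu'_i$ is negative or $(\nu_i,\nu'_i,E)\in\mathcal C^{\ne}$.
- **C4.** $(\rho_1,\rho_2,\emptyset)\in\mathcal C^{\ne}$. Each $(\nu,\nu',E)\in\mathcal C^{\ne}$ joins positive nodes labelled by values of the same type. If it has equal heads, then $(\nu_i,\nu'_i,E)\in\mathcal C^{\ne}$ for some $i$.
- **C5.** Suppose $(\nu,\nu',E)\in\mathcal C^{\ne}$ joins abstractions binding $x$ and $x'$, and let $E'=E\cup\{(x,x')\}$. Then $\nu,\nu'$ have children $\mu,\mu'$ with $(\mu,\mu',E')\in\mathcal C$ such that one of two cases holds. Either $\mu,\mu'$ have opposite signs, or both are positive and the children for their values $V,V'$ form with $E'$ a link in $\mathcal C^{\ne}$.

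**Lemma 4 (Certificate Lemma).** *If $L_1$ and $L_2$ denote different functions in some structure, there is a certificate. If there is a certificate, they denote different functions in some standard structure.*

*Proof.* Suppose they differ in a general model under an assignment $\varphi_0$. For each form $X$ and assignment $\varphi$, define an expansion $e(X,\varphi)$ as follows. Its sign is positive iff $X$ is defined under $\varphi$. The subtrees of a neutral or block are formed with the same $\varphi$. The subtrees of $\lambda xT$ are the distinct trees $e(T,(\varphi:x/d))$ as $d$ varies. Take the expansions $e(L_i,\varphi_0)$.

Say that $\varphi_0$ *reaches* the two roots. An assignment that reaches a neutral or block node reaches its children. If $\varphi$ reaches a node labelled $\lambda xT$, then $(\varphi:x/d)$ reaches the child whose subtree is $e(T,(\varphi:x/d))$.

If $\varphi$ reaches a node $\nu$ labelled $X$, the subtree at $\nu$ is $e(X,\varphi)$. Hence *every* child of $\nu$ is reached by an assignment that agrees with $\varphi$ on the scope of $\nu$. All these assignments agree on the free variables of $L_1,L_2$.

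Put $(\nu,\nu',E)$ in $\mathcal C$ if there are $\varphi,\varphi'$ reaching $\nu,\nu'$ with $\varphi(x)=\varphi'(x')$ for all $(x,x')\in E$. Put it in $\mathcal C^{\ne}$ if, moreover, the labels are values of the same type and $\varphi,\varphi'$ can be chosen to make them defined and different.

C1 holds by the semantics, and C2 by the preceding observation. For C3 and C4, equal heads denote the same function, and equal arguments then give the same definedness and the same result. C5 holds because distinct partial functions differ at some argument, in definedness or in value.

Conversely, suppose a certificate is given. An *instance* is a pair $(\nu,\sigma)$, where $\sigma$ injectively renames the scope of $\nu$ by variables not occurring in $L_1,L_2$. It *represents* the renamed label of $\nu$. Two instances $(\nu,\sigma)$ and $(\nu',\sigma')$ determine the link with $E=\{(x,x'):\sigma x=\sigma'x'\}$. A set of instances is *coherent* if every pair of its members, equal or not, determines a link in $\mathcal C$.

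The two roots form a coherent set. We enlarge finite coherent sets by two operations.

1. Given a member $(\nu,\sigma)$ with $\nu$ a neutral or block node, add $(\mu,\sigma)$ for a child $\mu$.
2. Given two abstraction members whose link is in $\mathcal C^{\ne}$, add the children supplied by C5. Extend the two renamings by sending $x$ and $x'$ to one variable not used before.

Both operations preserve coherence. The link from a new instance to an old one has the same relation $E$ as the link from its parent, so it is in $\mathcal C$ by C2. The link from a new instance to itself is in $\mathcal C$ by C2. The link between the two new instances in operation 2 is in $\mathcal C$ by C5.

Perform the operations in a sequence in which every available operation is eventually performed, and take the union. Let $H^+$ and $H^-$ be the sets of neutrals represented by positive and by negative neutral instances. Let $V\mathbin\#W$ if $V$ and $W$ are represented by instances whose link is in $\mathcal C^{\ne}$.

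Two represented neutrals have the same head symbol exactly when their link has equal heads. Thus C1, C3, C4, and C5 give H1, H2, H3, and H4, respectively. Since $L_1\mathbin\#L_2$, Lemma 3 applies. □

**Theorem 5 (Validity Theorem).** *It is decidable whether $\models A\simeq B$, for λ-terms $A,B$ of any order. Moreover, $\models A\simeq B$ iff $A\simeq B$ holds in all standard structures.*

*Proof.* Compute blocks $T_1,T_2$ for $A,B$, and put $L_i=\lambda z_iT_i$ with new variables $z_i$ of type $\imath$. The quasi-equation fails in a structure iff $L_1$ and $L_2$ differ there. Both assertions now follow from Lemma 4, since there are only finitely many candidates for a certificate and each can be checked. □

**Note 3 (Monotonicity).** Let $F=\lambda z[z\upharpoonright fz]$. The quasi-equation $qF\upharpoonright q[\lambda z\,z]\simeq qF$ holds for continuous partial functions, as in [18], because the identity extends $F$ and $q$ is monotone. It is not valid in $\mathcal Q_0^{\rm u}$, where $q$ can be defined at $F$ alone. ∎

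## 5 Decidable Matching Problems

Let $\Sigma$ be a finite set of symbols of order at most two, at least one of them of type $\imath$. A term is *over* $\Sigma$ if its constants and free variables are in $\Sigma$. A *Herbrand set* is a finite set of terms built from $\Sigma$ by application that contains $\Sigma$ and is closed under subterms, including partial applications.

A Herbrand set $S$ determines a standard structure $\mathfrak H_S$ whose individuals are the members of $S$ of type $\imath$. For $u\in S$, put $\hat u=u$ if $u$ has type $\imath$. Otherwise let $\hat u(t)=\widehat{ut}$ if $ut\in S$, and let $\hat u(t)$ be undefined if not. Each $x\in\Sigma$ denotes $\hat x$, and other symbols may be interpreted arbitrarily. A term $u$ built from $\Sigma$ by application is defined in $\mathfrak H_S$ iff $u\in S$, and it then denotes $\hat u$.

**Lemma 6 (Test Lemma).** *From a term $B$ of type $\imath$ over $\Sigma$, one can compute finitely many standard structures with finite domains that have the following property. For every term $A$ of type $\imath$ over $\Sigma$, $\models A\simeq B$ iff $A\simeq B$ holds in each of them.*

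*Proof.* Symbols of order at most two take only individuals as arguments. So the block of a term of type $\imath$ over $\Sigma$ is $t\upharpoonright S$, where $t\in S$ and the members of $S$ contain no abstractions. If $\bot$ occurs in $S$, the term is undefined in every structure. If not, we may enlarge $S$ to the least Herbrand set containing it without changing the meaning.

If the block of $B$ contains $\bot$, use the structure with one individual in which the members of $\Sigma$ are defined on all argument lists. There, $A$ is undefined only if its block contains $\bot$.

Otherwise let $B\simeq t\upharpoonright S$, with $S$ a Herbrand set, and use $\mathfrak H_{S'}$ for every Herbrand set $S'\subseteq S$. Suppose $A\simeq B$ holds in all of these. Since $A$ denotes $t$ in $\mathfrak H_S$, its enlarged block is $t\upharpoonright S'$ with $S'\subseteq S$. Then $A$, and hence $B$, is defined in $\mathfrak H_{S'}$. Therefore $S'=S$. □

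**Theorem 7 (Third-Order Matching).** *Solvability of matching problems of class $(3,2)$ is decidable.*

*Proof.* Let $\Sigma$ consist of the constants and parameters of the problem and a constant $c$ of type $\imath$. Any other constant in a solution can be replaced by the term $\lambda\bar x\,c$ of its type. This preserves validity, because that term is always defined. So we need only consider solutions over $\Sigma$.

Collect the structures given by Lemma 6 for all the right sides. Call two terms *equivalent* if they are quasi-equal in the underlying models of these structures under all assignments. Replacing a component of a solution by an equivalent closed term over $\Sigma$ gives another solution. It therefore suffices to compute, for the type of each unknown, a finite list of closed terms over $\Sigma$ that represents all such terms up to equivalence.

Let the type be $\imath\beta_r\cdots\beta_1$, and take new variables $x_j$ of type $\beta_j$. These have order at most two. For $0\le j\le r$, let $\mathcal T_j$ be the set of terms generated by application and restriction from $\bot$, $x_1,\dots,x_j$, and the constants in $\Sigma$. Its members have only finitely many types. Equivalence on $\mathcal T_j$ is therefore a decidable congruence with finitely many classes. We compute representatives by applying the two operations until no new class appears.

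Now let $C$ be a closed term over $\Sigma$ of the given type. Put $G_r=Cx_1\cdots x_r$, and $G_j=c\upharpoonright Cx_1\cdots x_j$ for $j<r$. Define
$$C_r=G_r,\qquad C_j=[\lambda x_{j+1}C_{j+1}]\upharpoonright G_j\quad(j<r).$$
By (3), $\models C\simeq C_0$. Each $G_j$ has type $\imath$, and its constants and free variables have order at most two, so its block belongs to $\mathcal T_j$. Replacing each $G_j$ by the representative of its block turns $C_0$ into one of a computable finite list of closed terms. □

## 6 Undecidable Matching Problems

We use the following theorem of Post [17]. There are a finite alphabet $\Gamma$, a finite symmetric set $\mathcal R$ of pairs of nonempty words, and a nonempty word $v$ such that it is undecidable whether a nonempty word $u$ satisfies $u\sim v$. Here $\sim$ is the congruence generated by $\mathcal R$.

**Theorem 8 (Fourth-Order Matching).** *There is a fixed pure pattern $A$ for which it is undecidable, given a pure term $B$, whether $A\simeq B$ has a solution. The problems used have class $(4,2)$, two unknowns, and no constants.*

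*Proof.* We represent a word by a labelled path, and each edge by a term. Restrictions let the arguments of an unknown check that the edges they receive form a path.

*The pattern.* Add an end marker $\bullet$ to $\Gamma$, and let $a$ range over $\Gamma\cup\{\bullet\}$. The set $\Sigma$ of parameters consists of
$$0,\ 1,\ c,\ \mathsf{ok}\ \text{ of type }\imath,\qquad s_a\ \text{ of type }\imath\imath,\qquad p_a,\ e\ \text{ of type }\imath\imath\imath.$$
For a word $w=a_1\cdots a_n$ and lists $\bar x=x_0,\dots,x_n$ and $\bar y=y_1,\dots,y_n$ of terms of type $\imath$, define a list and a set:
$$P_w(\bar x)=(p_{a_1}x_0x_1,\ \dots,\ p_{a_n}x_{n-1}x_n),$$
$$E_w(\bar x,\bar y)=\{e\,y_j\,[p_{a_j}x_{j-1}x_j]:1\le j\le n\}.$$
The *tools* are $c$, the $s_a$, and the following terms, where $(l,r)\in\mathcal R$:
$$J_a=\lambda x\,[p_a\,x\,[s_ax]],$$
$$W=\lambda\bar x\,\lambda\bar y\,[\mathsf{ok}\upharpoonright E_{\bullet v\bullet}(\bar x,\bar y)],$$
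$$W_{l,r}=\lambda\bar x\,\lambda\bar y\,\lambda h\,\Big[\mathsf{ok}\upharpoonright\Big(E_l(\bar x,\bar y)\cup\big\{e\;\mathsf{ok}\;[h\,\bar b\,P_r(x_0,\bar b,x_{|l|})]:\bar b\in\{0,1\}^{|r|-1}\big\}\Big)\Big].$$
The variable $h$ takes $2|r|-1$ individuals as arguments, so every tool has order at most three. Let $\bar Z$ list the tools and $\bar\Sigma$ list the parameters. The pattern is
$$A=X\bar Z\upharpoonright Y\bar\Sigma,$$
where both applications have type $\imath$. The unknown $X$ has order four, and $Y$ has order three.

*The right side.* Given $u$, write $\bullet u\bullet=a_1\cdots a_n$. Put $t_0=c$ and $t_j=s_{a_j}t_{j-1}$. Define
$$K=\{0,1,t_0,\dots,t_n\},\qquad U=\{\mathsf{ok}\}\cup\{p_axx':x,x'\in K,\ a\in\Gamma\cup\{\bullet\}\},$$
$$B_u=\mathsf{ok}\upharpoonright\{e\,t\,t:t\in U\}.$$
We claim that $A\simeq B_u$ is solvable iff $u\sim v$.

*Suppose $u\sim v$.* For each tool $Z$, take a new variable $\underline Z$ of the same type. For a word $w$, call a structure *$w$-ready* if:

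- $B_u$ is defined, and each $\underline Z$ has the same denotation as $Z$;
- each variable in $\bar x=x_0,\dots,x_{|w|+2}$ has the same denotation as some member of $K$;
- the variables $\bar y$ have the same denotations as the terms $P_{\bullet w\bullet}(\bar x)$.

For each $w\sim v$ we construct a pure term $T_w$ that denotes $[\![\mathsf{ok}]\!]$ in every $w$-ready structure. Its free variables will be among $\bar x$, $\bar y$, and the $\underline Z$. We use induction on the length of a derivation from $w$ to $v$, starting with $T_v=\underline W\,\bar x\,\bar y$.

Suppose the first step replaces an occurrence of $l$ by $r$ and produces $w'$. Let $\bar x',\bar y'$ be the segments of $\bar x,\bar y$ belonging to that occurrence. Take lists $\bar x'',\bar y''$ of $|r|-1$ and $|r|$ new variables. In $\bar x$, replace the interior of $\bar x'$ by $\bar x''$. In $\bar y$, replace $\bar y'$ by $\bar y''$. Let $T'$ be $T_{w'}$ written with the resulting lists, and put
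$$T_w=\underline{W_{l,r}}\;\bar x'\,\bar y'\,[\lambda\bar x''\lambda\bar y''\,T'].$$
In a $w$-ready structure, each call of $h$ made by $W_{l,r}$ evaluates $T'$ in a structure that is $w'$-ready for the new lists. Each call therefore returns $[\![\mathsf{ok}]\!]$. Every restricting term then has the denotation of some $e\,t\,t$ with $t\in U$, and so is defined. This completes the induction.

In $T_u$, make the successive substitutions given by $x_0:=\underline c$, $x_j:=\underline{s_{a_j}}\,x_{j-1}$, and $y_j:=\underline{J_{a_j}}\,x_{j-1}$, until no $x_j$ or $y_j$ is free. Abstract the variables $\underline Z$ to obtain a closed term $C$. Whenever $B_u$ is defined, $C\bar Z$ denotes $[\![\mathsf{ok}]\!]$. Hence $X:=C$ and $Y:=\lambda\bar\Sigma\,B_u$ form a solution.

*Suppose $u\not\sim v$.* Let $M=\Gamma^*/{\sim}$. Form a labelled graph $\mathcal G$ whose vertices are the elements of $M$ and two new vertices, $\mathsf{in}$ and $\mathsf{out}$. Its edges are
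$$[w]\xrightarrow{a}[wa]\ \ (a\in\Gamma),\qquad \mathsf{in}\xrightarrow{\bullet}[\varepsilon],\qquad [u]\xrightarrow{\bullet}\mathsf{out}.$$
This graph has a path $\pi_0,\dots,\pi_n$ labelled $\bullet u\bullet$ and no path labelled $\bullet v\bullet$. If $(l,r)\in\mathcal R$, the endpoints of any path labelled $l$ are also joined by a path labelled $r$.

Let $S$ be the least Herbrand set for $\Sigma$ containing the terms $e\,t\,t$ for $t\in U$. In $\mathfrak H_S$, interpret every constant as $\lambda\bar x\,c$. In this structure:

- $B_u$ denotes $\mathsf{ok}$;
- $e\,y\,z$ is defined only if $y=z$;
- $p_axx'$ is defined iff $x,x'\in K$;
- $s_ax$ is defined iff $x=t_{j-1}$ and $a=a_j$ for some $j$.

We apply Lemma 2. Let $I$ be the set of all functions from the vertices of $\mathcal G$ to $\{0,1\}$. Let every $\mathfrak A_i$ be $\mathfrak H_S$, and let $\mathcal N$ contain all proper subsets of $I$.

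The *vertex families* are the families $\tilde\mu:i\mapsto i(\mu)$, for vertices $\mu$, and the constant families $t_j$. They are pairwise distinct. We say that $\tilde\mu$ *lies over* $\mu$ and that $t_j$ lies over $\pi_j$. An *edge family* is a family $p_axx'$, where $x,x'$ are vertex families lying over the source and target of an edge labelled $a$. Let $R_\imath$ consist of the vertex and edge families. The constant family $\mathsf{ok}$ is not good.

We show that each tool belongs to $R$. This is clear for $c$, and it follows that all constants belong to $R$. If $x\in R_\imath$ and $s_ax$ is total, then $x$ is a constant family $t_{j-1}$ with $a_j=a$. In that case $s_ax=t_j$ and $J_ax$ is an edge family. Otherwise neither $s_ax$ nor $J_ax$ is total. So $s_a$ and $J_a$ belong to $R$.

Next let $w$ be nonempty, let $\bar x,\bar y$ be in $R_\imath$, and suppose all members of $E_w(\bar x,\bar y)$ are total. The $x_j$ take their values in $K$, so they are vertex families. If $a$ is the $j$th letter of $w$, then $y_j=p_ax_{j-1}x_j$, so this is an edge family. Since the individuals are terms, an edge family determines its letter and its two vertex families. Therefore *$\bar x$ lies over a path labelled $w$.*

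In particular, $W\bar x\bar y$ is never total for arguments in $R$. Hence $W\in R$.

Suppose $W_{l,r}\,\bar x\,\bar y\,h$ were total for arguments in $R$. Then $\bar x$ lies over a path labelled $l$. Choose a path labelled $r$ with the same endpoints, and let $\bar z$ list the families $\tilde\mu$ of its interior vertices. The family
$$h\,\bar z\,P_r(x_0,\bar z,x_{|l|})$$
is good, because $h$ and all its arguments belong to $R$. At index $i$, it is the call of $h$ with $\bar b=\bar z(i)$. The corresponding restriction forces this call to return $\mathsf{ok}$. So the constant family $\mathsf{ok}$ would be good, which is false. Thus $W_{l,r}\,\bar x\,\bar y\,h$ is never total, and $W_{l,r}\in R$.

By Lemma 2, $C\bar Z$ is good for every closed term $C$ of the type of $X$. It therefore does not denote $\mathsf{ok}$ in $\mathfrak H_S$. Since $B_u$ does, there is no solution. □

**Note 4 (The Pattern in $\mathcal Q_0$).** In $\mathcal Q_0$ all the restrictions disappear. The term $B_u$ equals $\mathsf{ok}$, and $W$ returns $\mathsf{ok}$ on any arguments, so each of these problems is solvable. ∎

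We now allow $\bot$ and third-order parameters. A matching equation can then relate several terms that all contain unknowns. Put
$$\mathsf I=\lambda z\,z,\qquad \mathsf O=\lambda z\,\bot,\qquad \langle A\rangle=\lambda z\,[z\upharpoonright A],$$
where $z$ is a new variable of type $\imath$. Given terms $A_1,A_2,A_3$, take new parameters $y$ of type $\imath$ and $q$ of type $\imath(\imath\imath)(\imath\imath)(\imath\imath)$. Let $B$ be $y$ restricted by the seven terms $q\epsilon_1\epsilon_2\epsilon_3$, with $\epsilon_i\in\{\mathsf I,\mathsf O\}$, other than $q\,\mathsf I\,\mathsf O\,\mathsf O$. Write $[A_1\Rightarrow A_2\mid A_3]$ for the matching equation
$$B\upharpoonright q\langle A_1\rangle\langle A_2\rangle\langle A_3\rangle\simeq B.$$

**Lemma 9 (Implication Lemma).** *Let $\theta$ substitute closed terms for the unknowns. Let $\Phi$ say that if $A_1\theta$ is defined, then $A_2\theta$ or $A_3\theta$ is defined. If $\Phi$ is valid, then $\theta$ solves $[A_1\Rightarrow A_2\mid A_3]$. If $\theta$ solves this equation, then $\Phi$ holds in every standard structure.*

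*Proof.* The term $\langle A\rangle$ equals $\mathsf I$ if $A$ is defined and $\mathsf O$ otherwise. Under $\Phi$, the extra restriction on the left therefore repeats one in $B$. Conversely, in a standard structure, reassign $q$ so that it is defined on exactly the seven listed triples. This does not affect the $A_i\theta$. Now $B$ is defined, so the equation forces $\Phi$. □

We use Goldfarb's theorem [9] in the following form. Consider finite systems of equations between terms built from individual constants $a,b$, a binary function symbol $g$, and fully applied unknowns of arities $n\ge0$. A *unifier* $\sigma$ assigns to each $n$-ary unknown $F$ a term $t_F(x_1,\dots,x_n)$ over $a,b,g$ so that the two sides of each equation become identical. It is undecidable whether a system has a unifier.

**Theorem 10 (Second-Order Matching).** *Solvability of matching problems of class $(2,3)$, in which $\bot$ may occur, is undecidable.*

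*Proof.* Take constants $d$ of type $\imath\imath$ and $f$ of type $\imath(\imath\imath)(\imath\imath)$. Put
$$G=\lambda x\,\lambda x'\,\big[f\,[\lambda z[x\upharpoonright da]]\,[\lambda z[x'\upharpoonright da]]\big].$$
For a term $s$ of a given system, let $s^*$ result from replacing $g$ by $G$. Let $h$ be a parameter of type $\imath\imath$. The matching problem consists of
$$[\,hs^*\upharpoonright t^*\Rightarrow ht^*\mid\bot\,]\quad\text{for each equation }s=t,\tag{5}$$
$$[\,f\,\mathsf O\,\mathsf O\Rightarrow da\mid Fa\cdots a\,]\quad\text{for each unknown }F.\tag{6}$$
It has class $(2,3)$. Equation (5) compares $s^*$ and $t^*$ when both are defined. Equation (6) excludes solutions that are never defined.

Given a unifier $\sigma$, let $F\theta=\lambda\bar x\,t_F^*$. In any structure, $G$ determines a partial binary operation on individuals. Extend it arbitrarily to a total operation. By induction, whenever $s^*\theta$ is defined, it denotes the value of $s\sigma$ in the resulting algebra. So $s^*\theta$ and $t^*\theta$ are equal whenever both are defined, and $\theta$ solves (5) by Lemma 9. If $f\,\mathsf O\,\mathsf O$ is defined and $da$ is not, the operation of $G$ is constant and total. Then $[F\theta]a\cdots a$ is defined, so $\theta$ solves (6).

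Conversely, let $\theta$ be a solution. Take the standard frame whose individuals are the ground terms over $a,b,g$. For a partial function $\psi$ on individuals, let $\psi^\circ$ be $\psi(a)$ if this is defined, and $a$ otherwise. Define a structure $\mathfrak A_1$ in which:

- $a$ and $b$ denote themselves;
- $f\psi_1\psi_2=g(\psi_1^\circ,\psi_2^\circ)$ for all $\psi_1,\psi_2$;
- every other constant, including $d$, denotes $\lambda\bar x\,a$.

Let $\mathfrak A_0$ be the same, except that $d$ denotes the empty function. Fix an $n$-ary unknown $F$ and put $C=F\theta$. By (6) and Lemma 9, $Ca\cdots a$ is defined in $\mathfrak A_0$.

Apply Lemma 2 with $I=\{0,1\}$ and $\mathcal N=\{\emptyset,\{1\}\}$, and with all total families in $R_\imath$. The constant $d$ belongs to $R$ because its applications have domain $\{1\}$. The other constants belong to $R$ because their applications are total. Thus $Ca\cdots a$ is good. Being defined in $\mathfrak A_0$, it is defined in $\mathfrak A_1$.

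Apply Lemma 2 again, now with $I=\mathcal D_\imath^{\,n}$, all structures equal to $\mathfrak A_1$, and $\mathcal N=\{\emptyset\}$. Let $R_\imath$ consist of the functions given by terms $t(x_1,\dots,x_n)$ over $a,b,g$. If $\psi\in R_{\imath\imath}$, then $\psi(a)$ is either nowhere defined or in $R_\imath$, so $\psi^\circ\in R_\imath$. Hence $f\in R$, and clearly the other constants are in $R$ as well.

It follows that $C$ applied to the $n$ projections is good. This family is defined at $(a,\dots,a)$, so it is given by a term $t_F$.

Let $\sigma$ consist of these terms. In $\mathfrak A_1$, $G$ denotes the constructor $g$, so $s^*\theta$ and $t^*\theta$ denote $s\sigma$ and $t\sigma$. Assign to $h$ a function defined only at $s\sigma$. By (5) and Lemma 9, $t\sigma=s\sigma$. So $\sigma$ is a unifier. □

**Theorem 11 (Classification Theorem).** *The solvable matching problems of $\mathcal Q_0^{\rm u}$ are recursively enumerable. For $m,k\ge2$, solvability of problems of class $(m,k)$ is decidable iff $m\le3$ and $k=2$.*

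*Proof.* Candidate solutions can be enumerated and then checked by Theorem 5. Theorem 7 covers $m\le3$ and $k=2$. Every other class with $m,k\ge2$ contains class $(4,2)$ or class $(2,3)$, so Theorem 8 or Theorem 10 applies. □

## 7 Conclusion

Admitting undefined terms leaves the equality of λ-terms decidable, so a proposed match can always be checked. It makes finding a match undecidable at orders where $\mathcal Q_0$ has a decision procedure. With constants and parameters of order at most two, undecidability begins exactly at order four and does not require $\bot$. With $\bot$ and third-order constants and parameters, it is already present at order two.

We have not settled the classes $(1,k)$ for $k\ge3$ or $(m,1)$ for $m\ge4$. Nor have we settled matching for pure problems with $m\le3$ and $k\ge3$, since the proof of Theorem 10 uses $\bot$.

## 8 Acknowledgments

Several of the methods used here are adapted from earlier work. The restriction operator comes from the partial λ-calculus [13, 15]. Lemma 3 adapts the possible-values method of Takahashi, Prawitz, and Andrews [1], in the form given by Brown and Smolka [3], whose evidence conditions are the model for H2–H4. Expansions resemble Miller's expansion trees [12]. Reducing matching to definability in finite models, as in section 5, is an idea of Statman [19]. Giving an unknown one argument for each rewrite rule follows Loader [11] and Dudenhefner [6].
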